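# Bearing-Only Guidance to the Fermat-Weber Point: The Exact Competitive Ratio of the Normalized Gradient Law and Lower Bounds for Other Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how quickly a speed-limited single-integrator agent can reach the Fermat-Weber point using bearing measurements. The beacons are stationary and not collinear, and the Fermat-Weber point is not a beacon. We prove that the gradient law, run at full speed, arrives within $C=1.6837\ldots$ times the straight-line travel time, where $C=\coth(C-1)$. This holds in every dimension, for any number of beacons and any positive weights. For any even number $n\ge4$ of equally weighted beacons, no smaller factor is achieved by a law that is continuous away from the target and independent of the agent's frame and of the beacons' labels. For the same beacons, no law that is locally Lipschitz away from the target achieves a factor below $\sqrt2$, even with memory and position measurements.

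## 1 Introduction

The Fermat-Weber Location Problem (FWLP) asks for the point that minimizes a weighted sum of distances to given beacons. In its guidance version, an agent must travel to this point while sensing only the directions of the beacons. Trinh, Lee and Ahn [1] showed that it suffices to follow the weighted sum of the bearing vectors, which is the negative gradient of the cost. Le-Phan, Nguyen, Ahn and Trinh [2] proved exponential convergence of this law and analyzed a finite-time variant. They also treated moving beacons and double integrators. Later work covers Euler-Lagrange systems [3] and unicycles [4].

The settling-time estimate in [2, Theorem 3] holds in a beacon-free ball around the target, and it deteriorates as the beacons approach a line. This raises the question of how far such a guarantee can be improved. An agent that knew the target would drive straight to it. We therefore measure a law by its *competitive ratio*, the worst-case quotient of its arrival time by the straight-line travel time.

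At full speed, the arrival time equals the path length. For general convex functions, Manselli and Pucci [5] bounded the length of a gradient curve by $2^{O(d\log d)}$ times the initial distance, where $d$ is the dimension. In the plane, the factor $5.3331\ldots$ follows from the theory of self-approaching curves [6]. Gupta, Balakrishnan and Ramdas [7] gave bounds in terms of the condition number, and showed that the factor can be of order $\sqrt d$ even for quadratics.

The closest earlier result concerns robot search in planar polygons called streets. López-Ortiz and Schuierer [8] showed that the strategy of continuously bisecting the angle between two landmarks has competitive ratio approximately $1.6837$. The bisector is the gradient direction for two equally weighted beacons. Thus the constant in this paper is theirs, and our extremal example reproduces their two-landmark situation. Our bound of $\sqrt2$ adapts Klein's two-target argument for streets [9].

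The main contribution of this article is to show that the two-landmark constant is the exact answer for the general FWLP. First, we prove that the normalized gradient law has competitive ratio at most $C$, whatever the dimension, the number of beacons and the weights. The bound is global and needs no assumption on collisions. Second, for an even number $n\ge4$ of equally weighted beacons, we prove the matching lower bound for all continuous symmetric laws, and the lower bound $\sqrt2$ for all Lipschitz laws. These classes are defined in Section 2.2. Third, we show that the finite-time law of [2] admits no uniform guarantee of this kind. The best ratio without symmetry is not determined here.

Section 2 fixes the notation and states the problem. Section 3 proves the upper bound, and Section 4 proves the lower bounds. Section 5 concludes the article.

## 2 Notations and Problem Statement

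### 2.1 Notations

Let $d\ge2$. The Euclidean norm is $\|\cdot\|$, and $\mathbf P_{\mathbf x}=\mathbf I_d-\mathbf x\mathbf x^\top$ for a unit vector $\mathbf x$. The agent is at $\mathbf p\in\mathbb R^d$. The beacons are at $\mathbf p_1,\dots,\mathbf p_n$ and have weights $\omega_i>0$. We write
$$
d_i=\|\mathbf p_i-\mathbf p\|,\qquad \mathbf g_i=\frac{\mathbf p_i-\mathbf p}{d_i},\qquad f(\mathbf p)=\sum_{i=1}^n\omega_id_i,\qquad \mathbf G=\sum_{i=1}^n\omega_i\mathbf g_i=-\nabla f,
$$
and $\mathbf g=(\mathbf g_1,\dots,\mathbf g_n)$.

A configuration is *admissible* if the beacons are stationary and not collinear, and the minimizer $\mathbf p^*$ of $f$ is not a beacon. These are the assumptions of [2, Section 3.1]. A star denotes evaluation at $\mathbf p^*$, so $\sum_i\omega_i\mathbf g_i^*=\mathbf 0$. Finally, $r=\|\mathbf p-\mathbf p^*\|$.

### 2.2 Problem Statement

The agent obeys $\dot{\mathbf p}=\mathbf u$ with $\|\mathbf u\|\le1$. We consider laws of the form
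$$
\mathbf u=\mathbf U(t,\mathbf p,\boldsymbol\xi,\mathbf g),\qquad \dot{\boldsymbol\xi}=\boldsymbol\phi(t,\mathbf p,\boldsymbol\xi,\mathbf g),\qquad \boldsymbol\xi(0)=\boldsymbol\xi_0. \tag{1}
$$
Here $\boldsymbol\xi$ is a finite-dimensional internal state, $\|\mathbf U\|\le1$, and $\|\boldsymbol\phi\|/(1+\|\boldsymbol\xi\|)$ is bounded whenever $(t,\mathbf p)$ is bounded. The law may depend on $d$, $n$ and the weights, but not on the beacons' positions. It may continue a trajectory through a beacon by any rule that respects these bounds on $\dot{\mathbf p}$ and $\dot{\boldsymbol\xi}$. Allowing the law to use $\mathbf p$ only strengthens the lower bounds.

We call the law

- *continuous* if $\mathbf U$ and $\boldsymbol\phi$ are continuous wherever the $\mathbf g_i$ are unit vectors with $\mathbf G\ne\mathbf 0$;
- *Lipschitz* if they are locally Lipschitz on that set;
- *symmetric* if the initial response $\mathbf U_0(\mathbf g)=\mathbf U(0,\mathbf 0,\boldsymbol\xi_0,\mathbf g)$ satisfies
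$$\mathbf U_0(\mathbf Q\mathbf g_{\pi(1)},\dots,\mathbf Q\mathbf g_{\pi(n)})=\mathbf Q\,\mathbf U_0(\mathbf g)$$
for every orthogonal matrix $\mathbf Q$ and every weight-preserving permutation $\pi$.

A law is symmetric whenever it does not depend on the agent's choice of orthonormal frame or on the labels of equally weighted beacons.

Let $T$ be the first time at which $\mathbf p=\mathbf p^*$, with $T=\infty$ if there is none. The *competitive ratio* $\mathcal R$ is the supremum of $T/r(0)$ over admissible configurations, initial points $\mathbf p(0)\ne\mathbf p^*$, and maximal trajectories. Our objective is to find how small $\mathcal R$ can be.

The answer is expressed through the function
$$
F(\sigma)=\sigma+(1-\sigma^2)(1+\operatorname{artanh}\sigma),\qquad 0\le\sigma<1.
$$
Direct calculation gives
$$
F'(\sigma)=2-2\sigma(1+\operatorname{artanh}\sigma),\qquad \sigma F+\tfrac12(1-\sigma^2)F'=1. \tag{2}
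$$
Hence $F$ increases up to the unique zero $\sigma_0=0.5939\ldots<3/5$ of $F'$. We define
$$
C=F(\sigma_0)=1/\sigma_0=1.6837\ldots,
$$
which satisfies $C=\coth(C-1)$.

## 3 Upper Bound: The Gradient Control Law at Full Speed

This section considers the bearing-only law
$$
\mathbf u=\mathbf G/\|\mathbf G\|, \tag{3}
$$
with $\mathbf u=\mathbf 0$ at $\mathbf p^*$. It is Lipschitz and symmetric, and it follows the same paths as the law $\mathbf u=\mathbf G$ of [1,2]. To continue it through a beacon, we use the following standard facts on subgradient flows.

**Lemma 1** ([10, Chapter III]). *For every initial point, the inclusion $\dot{\mathbf q}\in-\partial f(\mathbf q)$ has a unique solution, and this solution tends to $\mathbf p^*$. Its speed is nonincreasing, and $f(\mathbf q)$ is strictly decreasing while $\mathbf q\neq\mathbf p^*$.*

The trajectory of (3) is defined as this curve parametrized by arc length. It meets each beacon at most once and solves (3) classically at all other times before arrival. Moreover, $\|\mathbf G\|$ cannot jump upward at a collision. In Sections 3.1 and 3.2, $\mathbf p$ is neither a beacon nor $\mathbf p^*$.

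### 3.1 Normalized Variables

Denote the heading, the direction of the target, and three associated scalars by
$$
\mathbf e=\frac{\mathbf G}{\|\mathbf G\|},\qquad \mathbf m=\frac{\mathbf p^*-\mathbf p}{r},\qquad c=\mathbf e^\top\mathbf m,\qquad s=\sqrt{1-c^2},\qquad \ell=1+2c.
$$
Each beacon is normalized by the semiperimeter $D_i=(r+d_i+d_i^*)/2$ of the triangle $\mathbf p\,\mathbf p^*\mathbf p_i$:
$$
\kappa_i=\frac{d_i}{D_i},\qquad \tau_i=\frac{d_i^*}{D_i},\qquad j_i=\frac{d_i^*-d_i}{r},\qquad \mathbf h_i=\frac{D_i}{2r}(\mathbf g_i-\mathbf g_i^*).
$$
The triangle inequality gives $0<\kappa_i,\tau_i\le1$ and $1\le\kappa_i+\tau_i=2-r/D_i$.

For quantities $X_i$ indexed by the beacons, define the weighted mean
$$
\langle X\rangle=\frac1N\sum_{i=1}^n\frac{2\omega_ir}{D_i}X_i,\qquad N=\sum_{i=1}^n\frac{2\omega_ir}{D_i}.
$$
Finally, set
$$
x=\frac{\|\mathbf G\|}{N},\qquad y=\frac{f(\mathbf p)-f(\mathbf p^*)}{rN},\qquad B=\langle\tau\|\mathbf h\|^2\rangle,\qquad Z=x+2y,
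$$
and define $\sigma>0$, $\theta$ and $\rho$ by
$$
Z=\sigma+2\sigma^2,\qquad \theta=c-\sigma,\qquad \rho=\frac Zc+\frac{Z^2}{8c^2}. \tag{4}
$$
The Lyapunov function will be $rF(\min\{\sigma,\sigma_0\})$.

**Lemma 2.** *The following identities hold:*
$$
\mathbf m^\top\mathbf h_i=(\kappa_i+\tau_i)\|\mathbf h_i\|^2,\qquad \mathbf m+j_i\mathbf g_i=2\tau_i\mathbf h_i,\qquad 1-j_i^2=4\kappa_i\tau_i\|\mathbf h_i\|^2, \tag{5}
$$
$$
\langle\mathbf h\rangle=x\mathbf e,\qquad y=\langle\kappa\|\mathbf h\|^2\rangle,\qquad cx=y+B. \tag{6}
$$
*In particular, $c>0$ and $\|\mathbf h_i\|^2\le\mathbf m^\top\mathbf h_i\le2\|\mathbf h_i\|^2$.*

**Proof.** Start from $r\mathbf m=d_i\mathbf g_i-d_i^*\mathbf g_i^*$. Its inner product with $\mathbf g_i-\mathbf g_i^*$ is $\frac12(d_i+d_i^*)\|\mathbf g_i-\mathbf g_i^*\|^2$. Adding $(d_i^*-d_i)\mathbf g_i$ to it gives $d_i^*(\mathbf g_i-\mathbf g_i^*)$. Its squared norm is $(d_i-d_i^*)^2+d_id_i^*\|\mathbf g_i-\mathbf g_i^*\|^2$. These three facts are (5).

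Since $\sum_i\omega_i\mathbf g_i^*=\mathbf 0$, we have $\langle\mathbf h\rangle=\mathbf G/N$ and
$$
\tfrac12\sum_i\omega_id_i\|\mathbf g_i-\mathbf g_i^*\|^2=f(\mathbf p)-\sum_i\omega_i(\mathbf p_i-\mathbf p)^\top\mathbf g_i^*=f(\mathbf p)-f(\mathbf p^*).
$$
The left side is the Lyapunov function used in [2]. This proves the first two identities in (6). The third follows by averaging the first identity in (5). ∎

**Corollary 1.** *Let $W_i=\mathbf m^\top\mathbf h_i-2c\,\mathbf e^\top\mathbf h_i+c^2$. Then $W_i\ge0$ and*
$$
\langle W\rangle=\frac c\ell\big(\theta(\ell+2\sigma)-2B\big). \tag{7}
$$
*Consequently, $2B\le\theta(\ell+2\sigma)$ and $c\ge\sigma$.*

**Proof.** Lemma 2 gives $W_i\ge\|\mathbf h_i-c\mathbf e\|^2$, $\langle W\rangle=c(c-x)$ and $\ell x=Z+2B$. It remains to note that $\ell c-Z=\theta(\ell+2\sigma)$. ∎

### 3.2 The Differential Inequality

Let $\mathbf b=\mathbf P_{\mathbf e}\langle\tau\mathbf h\rangle$, and define $\beta$ by
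$$
s\beta=\mathbf m^\top\mathbf b=\big\langle\tau(\mathbf m^\top\mathbf h-c\,\mathbf e^\top\mathbf h)\big\rangle, \tag{8}
$$
with $\beta=0$ if $s=0$. Since $\|\mathbf P_{\mathbf e}\mathbf m\|=s$ and $\tau_i\le1$, we have $\beta^2\le\|\mathbf b\|^2\le B$.

**Lemma 3.** *Under the control law (3),*
$$
-r\dot Z\ \ge\ \frac{s^2}2+\frac{2s^2Z}{\ell}-2s\beta+2\beta^2-\rho c^2\langle\tau\rangle+\Big(\frac{4+2c}{\ell}-Z\Big)B. \tag{9}
$$

**Proof.** Put $a_i=\mathbf e^\top\mathbf g_i$. Then
$$
\dot r=-c,\qquad \dot D_i=-\frac{c+a_i}2,\qquad \dot f=-\|\mathbf G\|,\qquad \frac{d}{dt}\|\mathbf G\|=-\sum_i\omega_i\frac{1-a_i^2}{d_i}.
$$
Since $r(1-j_i)/(2D_i)=1-\tau_i$,
$$
\frac{r\dot N}{N}=\Big\langle\frac{r(c+a)}{2D}-c\Big\rangle=\Big\langle\frac{r(a+cj)}{2D}\Big\rangle-c\langle\tau\rangle.
$$
Therefore
$$
-r\dot Z=\Big\langle\frac{1-a^2}{2\kappa}+\frac{Zr(a+cj)}{2D}\Big\rangle+2(x-cy)-Zc\langle\tau\rangle. \tag{10}
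$$

We estimate the first mean term by term and omit the index. By (5),
$$
j^2(1-a^2)=\|\mathbf P_{\mathbf e}(\mathbf m-2\tau\mathbf h)\|^2,\qquad \frac1\kappa-j^2\ge\frac{1-j^2}{\kappa}=4\tau\|\mathbf h\|^2.
$$
Writing $z=\|\mathbf h\|\sqrt{1-a^2}$, we obtain
$$
\frac{1-a^2}{2\kappa}\ge\frac12\|\mathbf P_{\mathbf e}(\mathbf m-2\tau\mathbf h)\|^2+2\tau z^2. \tag{11}
$$

Next, $a+cj=\mathbf e^\top(\mathbf g+j\mathbf m)$. By (5), the vector $\mathbf g+j\mathbf m$ has component $2\tau\,\mathbf m^\top\mathbf h$ along $\mathbf g$, and its part orthogonal to $\mathbf g$ is $2j\tau\mathbf P_{\mathbf g}\mathbf h$. Hence $|a+cj|\le2\tau(\mathbf m^\top\mathbf h+z)$. Since $r/D\le1$ and $(r/D)(\kappa+\tau)=(r/D)(2-r/D)\le1$,
$$
\frac{Zr(a+cj)}{2D}\ge-Z\tau\|\mathbf h\|^2-Z\tau z. \tag{12}
$$

Add (11) and (12), use $2z^2-Zz\ge-Z^2/8$, and average. By Jensen's inequality, the first mean in (10) is at least
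$$
\frac12\|\mathbf P_{\mathbf e}\mathbf m-2\mathbf b\|^2-ZB-\frac{Z^2}8\langle\tau\rangle\ \ge\ \frac{s^2}2-2s\beta+2\beta^2-ZB-\frac{Z^2}8\langle\tau\rangle.
$$
Finally, (6) gives $\ell x=Z+2B$ and $\ell y=cZ-B$. Thus $2(x-cy)=\big(2s^2Z+(4+2c)B\big)/\ell$, and (9) follows. ∎

The next lemma collects the scalar estimates that are needed. Define
$$
P=2\sigma+11\sigma^2+17\sigma^3+28\sigma^4,\qquad \Gamma=(1-c)\Big(1-\frac{4\sigma}\ell\Big)+P,
$$
$$
K=2\rho-1,\qquad \Delta=5\max\{\sigma-\tfrac38,\,0\}.
$$

**Lemma 4.** *Let $0<\sigma\le3/5$ and $\sigma\le c\le1$, with $Z$ and $\rho$ given by (4). Then*

*(a) $\Gamma\ge2\rho c\,(1+2\sigma/\ell)+2s^2c/(\ell+3c^2)$;*

*(b) $\Gamma\ge2Kc\,(1+2\sigma/\ell)$;*

*(c) $\Delta\ge Z-\frac23$ and $\Delta\ge Z-1+(K-3)/\ell$;*

*(d) $45\sigma^5+73\sigma^6+118\sigma^7\ge\frac{21}5\Delta$.*

**Proof.** (a) We have
$$
1-\frac{2c(1+c)}{\ell+3c^2}=\frac{1+c^2}{\ell+3c^2}\ge\frac9{10\ell},
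$$
because $10\ell(1+c^2)-9(\ell+3c^2)=(1-3c+3c^2)+5c(1-2c)^2>0$. It therefore suffices to prove
$$
\Big(\frac9{10}-4\sigma\Big)\frac{1-c}{\ell}+P-\Big(2Z+\frac{Z^2}{4c}\Big)\Big(1+\frac{2\sigma}\ell\Big)\ge0. \tag{13}
$$
Fix $\sigma$ and put $w=1/\ell$. Then $(1-c)/\ell=(3w-1)/2$ is affine in $w$, and $1/c=2w/(1-w)$. The last product in (13) has positive, increasing, convex factors, so the left side is concave in $w$. Only $c=1$ and $c=\sigma$ need to be checked.

At $c=1$, that product equals
$$2\sigma+\tfrac{67}{12}\sigma^2+\tfrac{23}6\sigma^3+\tfrac53\sigma^4+\tfrac23\sigma^5\le P.$$
At $c=\sigma$, the left side of (13) multiplied by $1+2\sigma$ equals
$$
0.9-5.15\sigma+5\sigma^2+18\sigma^3+58\sigma^4+56\sigma^5.
$$
This polynomial is convex for $\sigma\ge0$. Its tangent at $\sigma=1/5$ is $0.06192+1.314\sigma$, which is positive.

(b) The claim is equivalent to
$$
1+c-\frac{4\sigma(1-2c)}{\ell}+P-\Big(4Z+\frac{Z^2}{2c}\Big)\Big(1+\frac{2\sigma}\ell\Big)\ge0.
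$$
The left side increases with $c$. At $c=\sigma$, after multiplication by $1+2\sigma$, it equals
$$
1-\tfrac72\sigma-3\sigma^2-3\sigma^3+54\sigma^4+56\sigma^5.
$$
With $z=4\sigma$, this polynomial multiplied by $128$ is
$$
20-35(z-1)+(z-1)^2(73+69z+41z^2+7z^3).
$$
It is positive for $z\ge0$, since $35^2<4\cdot20\cdot73$.

(c) First, $Z-\frac23\le Z-\frac{21}{32}=(\sigma-\frac38)(2\sigma+\frac74)\le\Delta$. This also gives the second claim when $K\le3$.

Suppose $K>3$. From $c\ge\sigma$ we get $K\le1+4\sigma+(1+2\sigma)^2/4$ and $\ell\ge1+2\sigma$. Thus
$$
Z-1+\frac{K-3}\ell\le\psi(\sigma):=\sigma+2\sigma^2+1-\frac4{1+2\sigma}+\frac{1+2\sigma}4.
$$
The function $\psi$ is increasing and $\psi(3/8)<-0.19$, which settles $\sigma\le3/8$. The derivative $\psi'$ is convex and is less than $5.7$ at both $3/8$ and $3/5$. On $[3/8,3/5]$ we conclude that $\psi\le-0.19+5.7(\sigma-\frac38)\le\Delta$.

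(d) We may assume $\sigma>3/8$. The left side is then at least $88\sigma^5$. The function $(\sigma-\frac38)/\sigma^5$ is maximized at $\sigma=15/32$, where it equals $3\cdot32^4/15^5<4.15$. Since $21\cdot4.15<88$, the claim follows. ∎

**Lemma 5.** *Let $M=F(\sigma)/F'(\sigma)$. Under the control law (3), whenever $\sigma<\sigma_0$,*
$$
-r\dot\sigma\ge\tfrac12(1-\sigma^2)-M\theta.
$$

**Proof.** Since $\dot Z=(1+4\sigma)\dot\sigma$, we must show that
$$
\mathcal E:=-r\dot Z-(1+4\sigma)\big(\tfrac12(1-\sigma^2)-M\theta\big)\ge0.
$$
Using $s^2(1+2\sigma)-(1-\sigma^2)\ell=-\theta(2+c+\sigma+2c\sigma)$, one finds
$$
\frac{s^2}2+\frac{2s^2Z}\ell-(1+4\sigma)\Big(\frac{1-\sigma^2}2-M\theta\Big)
=\frac\theta2\Big(2M(1+4\sigma)-c-5\sigma-4\sigma^2-\frac{4\sigma(1-c)}\ell\Big). \tag{14}
$$
From (2) and $\operatorname{artanh}\sigma\ge\sigma$,
$$
2M\ge\frac{1+2\sigma-\sigma^2-\sigma^3}{1-\sigma-\sigma^2}=1+3\sigma+3\sigma^2+5\sigma^3+8\sigma^4+13\sigma^5+21\sigma^6+34\sigma^7+\cdots.
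$$
The series converges for $\sigma\le3/5$, and its remaining coefficients are Fibonacci numbers. Hence
$$
2M(1+4\sigma)\ge1+7\sigma+15\sigma^2+17\sigma^3+28\sigma^4+45\sigma^5+73\sigma^6+118\sigma^7.
$$
Since $\theta\ge0$, Lemma 4(d) shows that (14) is at least $\frac\theta2(\Gamma+\frac{21}5\Delta)$. Corollary 1 gives $2B\le\frac{21}5\theta$, so (14) is at least $\frac12\theta\Gamma+\Delta B$. Lemma 3 now yields
$$
\mathcal E\ge\frac{\theta\Gamma}2-2s\beta+2\beta^2-\rho c^2\langle\tau\rangle+\Big(\frac{4+2c}\ell-Z+\Delta\Big)B. \tag{15}
$$

*Case 1: $\rho\le1$.* Let $\mathbf k=\langle(1-\tau)\mathbf h\rangle$, $x_0=\mathbf e^\top\mathbf k$ and $y_0=\mathbf m^\top\mathbf k$. Since $\langle\mathbf h\rangle$ is parallel to $\mathbf e$, we have $\mathbf P_{\mathbf e}\mathbf k=-\mathbf b$, and so $y_0-cx_0=-s\beta$. Lemma 2 and the Cauchy-Schwarz inequality give
$$
0\le y_0\le cx-B=y\le\frac{cZ}\ell\le\frac{\rho c^2}\ell,\qquad x_0^2+\beta^2\le\|\mathbf k\|^2\le\langle1-\tau\rangle\,y_0.
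$$
It follows that
$$
y_0\langle(1-\tau)W\rangle=y_0^2-2cx_0y_0+c^2\langle1-\tau\rangle y_0\ge(y_0-cx_0)^2+c^2\beta^2=\beta^2.
$$
Thus $\rho\langle(1-\tau)W\rangle\ge\ell\beta^2/c^2$. On the other hand, (8) gives
$$
\langle\tau W\rangle=2s\beta+c^2\langle\tau\rangle-\langle\tau\,\mathbf m^\top\mathbf h\rangle\ge2s\beta+c^2\langle\tau\rangle-2B.
$$
Combining these two bounds,
$$
\rho\big(2s\beta+c^2\langle\tau\rangle\big)\le\rho\langle W\rangle-\frac{\ell\beta^2}{c^2}+2\rho B.
$$
Substitute this and (7) into (15):
$$
\begin{aligned}
\mathcal E\ge{}&\theta\Big(\frac\Gamma2-\rho c\Big(1+\frac{2\sigma}\ell\Big)\Big)-2(1-\rho)s\beta+\Big(2+\frac\ell{c^2}\Big)\beta^2\\
&+\Big(\frac2\ell-Z+\Delta+(1-\rho)\frac{2+2c}\ell\Big)B.
\end{aligned}
$$
By Lemma 4(c), $\ell\le3$ and $B\ge\beta^2$, the second line is at least $(1-\rho)\beta^2$. The terms in $\beta$ then sum to at least
$$
(1-\rho)\Big(\Big(3+\frac\ell{c^2}\Big)\beta^2-2s\beta\Big)\ge-(1-\rho)\frac{s^2c^2}{\ell+3c^2}\ge-\frac{\theta s^2c}{\ell+3c^2},
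$$
where we used $1-\rho\le1-\sigma/c=\theta/c$. Lemma 4(a) gives $\mathcal E\ge0$.

*Case 2: $\rho>1$.* For each beacon, $c^2-4c\,\mathbf e^\top\mathbf h\ge-4\|\mathbf h\|^2$. Therefore
$$
\begin{aligned}
KW-2(\mathbf m^\top\mathbf h-c\,\mathbf e^\top\mathbf h)-\rho c^2&=(K-2)\,\mathbf m^\top\mathbf h+(\rho-1)(c^2-4c\,\mathbf e^\top\mathbf h)\\
&\ge(K-2)\,\mathbf m^\top\mathbf h-2(K-1)\|\mathbf h\|^2\\
&\ge-\max\{2,K\}\,\|\mathbf h\|^2.
\end{aligned}
$$
The last step uses $\mathbf m^\top\mathbf h\le2\|\mathbf h\|^2$ if $K\le2$, and $\mathbf m^\top\mathbf h\ge\|\mathbf h\|^2$ otherwise. Multiply by $\tau$, average, and use $\langle\tau W\rangle\le\langle W\rangle$ to obtain
$$
2s\beta+\rho c^2\langle\tau\rangle\le K\langle W\rangle+\max\{2,K\}B.
$$
With (7) and (15), this gives
$$
\mathcal E\ge\theta\Big(\frac\Gamma2-Kc\Big(1+\frac{2\sigma}\ell\Big)\Big)+\Big(\frac{4+2c+2Kc}\ell-\max\{2,K\}-Z+\Delta\Big)B.
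$$
The first term is nonnegative by Lemma 4(b). The coefficient of $B$ is at least $2/\ell-Z+\Delta$ if $1<K\le2$, and it equals $1-(K-3)/\ell-Z+\Delta$ if $K>2$. Both are nonnegative by Lemma 4(c). ∎

### 3.3 Global Finite-Time Convergence

**Theorem 1.** *Consider an admissible configuration in any dimension, with any number of beacons and any positive weights. Under the control law (3), for every initial point, the agent reaches $\mathbf p^*$ at a time*
$$
T\le C\,\|\mathbf p(0)-\mathbf p^*\|.
$$
*Equivalently, the path of the gradient law $\mathbf u=\mathbf G$ has length at most $C\|\mathbf p(0)-\mathbf p^*\|$.*

**Proof.** Consider the Lyapunov function
$$
V=r\,F(\min\{\sigma,\sigma_0\}).
$$
It satisfies $r\le V\le Cr$. Because $F'(\sigma_0)=0$, it is continuously differentiable away from the beacons and $\mathbf p^*$.

If $\sigma\ge\sigma_0$, Corollary 1 gives $\dot V=-cC\le-\sigma_0C=-1$. If $\sigma<\sigma_0$, Lemma 5 and (2) give
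$$
-\dot V=cF-F'r\dot\sigma\ge cF+\tfrac12(1-\sigma^2)F'-\theta F=\sigma F+\tfrac12(1-\sigma^2)F'=1.
$$
At each of the finitely many collisions, $r$, $N$ and $y$ are continuous, and $x$ does not jump upward. Hence $V$ does not jump upward. Thus $0\le V(t)\le Cr(0)-t$ for all noncollision times $t<T$, and the theorem follows. ∎

**Remark 1.** The quantities $N$, $\sigma$ and $V$ are used only in the analysis. The law (3) needs nothing beyond the bearings and the weights. With speed limit $\bar v$, the bound becomes $Cr(0)/\bar v$.

## 4 Lower Bounds

### 4.1 A Family of Nearly Collinear Configurations

Let $n\ge4$ be even, and let all weights equal $1$. Fix orthonormal vectors $\mathbf v_1,\mathbf v_2$. For $0<\lambda\le3$ and small $\varepsilon>0$, let $\mathcal C(\varepsilon,\lambda)$ consist of the beacons
$$
\lambda\mathbf v_1-\lambda\mathbf w_k,\qquad \lambda\mathbf v_1+\varepsilon^{-1}\mathbf w_k,\qquad k=1,\dots,n/2,
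$$
where $\mathbf w_k=\cos(k\varepsilon)\mathbf v_1+\sin(k\varepsilon)\mathbf v_2$. Write $\hat{\mathbf p}=\mathbf p/\|\mathbf p\|$, and let $H=\{\mu\mathbf v_1:\mu\ge0\}$.

**Lemma 6.** *The configuration $\mathcal C(\varepsilon,\lambda)$ is admissible, with $\mathbf p^*=\lambda\mathbf v_1$. As $\varepsilon\to0$, its bearings converge to*
$$
\mathbf g^0(\mathbf p)=(-\hat{\mathbf p},\dots,-\hat{\mathbf p},\mathbf v_1,\dots,\mathbf v_1),
$$
*uniformly in $\lambda$ and locally uniformly in $\mathbf p\ne\mathbf 0$. Their limiting sum $\frac n2(\mathbf v_1-\hat{\mathbf p})$ is nonzero outside $H$.*

**Proof.** The beacons lie in pairs on $n/2\ge2$ distinct lines through $\lambda\mathbf v_1$, and their bearings cancel in pairs at that point. As $\varepsilon\to0$, the first group tends to the origin, and the second recedes to infinity in the direction $\mathbf v_1$. ∎

The limiting bearings do not depend on $\lambda$, although the target does.

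### 4.2 Continuous Symmetric Laws

**Theorem 2.** *Let $d\ge2$, let $n\ge4$ be even, and let the weights be equal. Every continuous symmetric law (1) has $\mathcal R\ge C$.*

**Proof.** We first determine $\mathbf U_0$ on the limiting bearings. For $\mathbf p\notin H$, let $\mathbf z$ be the unit vector along $\mathbf v_1-\hat{\mathbf p}$. The orthogonal matrix $2\mathbf z\mathbf z^\top-\mathbf I_d$ exchanges $\mathbf v_1$ and $-\hat{\mathbf p}$, and it fixes only the multiples of $\mathbf z$. By symmetry it fixes $\mathbf U_0(\mathbf g^0(\mathbf p))$. Hence this vector is a multiple of $\mathbf v_1-\hat{\mathbf p}$.

Assume $\mathcal R<\infty$. Put $\gamma=\arcsin\sigma_0$ and $\mathbf q_0=\cos(2\gamma)\mathbf v_1+\sin(2\gamma)\mathbf v_2$. Translate $\mathcal C(\varepsilon,\varepsilon)$ by $-\mathbf q_0$, scale the result by $\varepsilon$, and start the agent at the origin. The rescaled trajectory
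$$
\mathbf q_\varepsilon(t)=\mathbf q_0+\varepsilon^{-1}\mathbf p(\varepsilon t)
$$
has speed at most $1$ and reaches $\varepsilon\mathbf v_1$ by time $\mathcal R\|\mathbf q_0-\varepsilon\mathbf v_1\|$. Up to arrival, the original time, the position $\mathbf p$ and the difference $\boldsymbol\xi-\boldsymbol\xi_0$ are all $O(\varepsilon)$.

Stop the curves at arrival. By the Arzelà-Ascoli theorem, a subsequence converges uniformly to a curve $\mathbf q$ of speed at most $1$ that goes from $\mathbf q_0$ to $\mathbf 0$ in time at most $\mathcal R$. On compact intervals before $\mathbf q$ first meets $H$, Lemma 6 and continuity allow us to pass to the limit in the integral form of (1). This gives $\dot{\mathbf q}=\mathbf U_0(\mathbf g^0(\mathbf q))$.

Until it meets $H$, the curve therefore stays on the integral curve of the smooth field $\mathbf v_1-\hat{\mathbf p}$ through $\mathbf q_0$. This field preserves the plane of $\mathbf v_1,\mathbf v_2$ and the function $\|\mathbf p\|+\mathbf v_1^\top\mathbf p$. The integral curve is thus the half-parabola
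$$
A(1-z^2)\mathbf v_1+2Az\,\mathbf v_2,\qquad z>0,\qquad A=1-\sigma_0^2,
$$
on which $\mathbf q_0$ corresponds to $z=\tan\gamma$. Its closure meets $H$ only at the vertex $A\mathbf v_1$. So $\mathbf q$ must traverse the arc to the vertex and then cover at least the distance $A$ to the origin. Consequently,
$$
\mathcal R\ge2A\int_0^{\tan\gamma}\sqrt{1+z^2}\,dz+A=\sigma_0+(1-\sigma_0^2)(\operatorname{artanh}\sigma_0+1)=C.\qquad∎
$$

**Corollary 2.** *Let $d\ge2$, let $n\ge4$ be even, and let the weights be equal. The smallest competitive ratio of a continuous symmetric law is exactly $C$, and the law (3) attains it.*

**Remark 2.** The scaling by $\varepsilon$ serves only to freeze the clock, the position and the internal state. For a static law $\mathbf u=\mathbf U_0(\mathbf g)$, Theorem 2 holds with $r(0)$ fixed at any prescribed value. For a dynamic law, it uses the fact that no length scale is known in advance.

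### 4.3 Lipschitz Laws without Symmetry

**Theorem 3.** *Let $d\ge2$, let $n\ge4$ be even, and let the weights be equal. Every Lipschitz law (1) has $\mathcal R\ge\sqrt2$. This remains true if $r(0)$ is prescribed and known to the agent.*

**Proof.** By a change of units, assume that the prescribed distance is $\sqrt2$, and suppose $\mathcal R<\infty$. Start at $2\mathbf v_1+\mathbf v_2$, and consider $\mathcal C(\varepsilon,1)$ and $\mathcal C(\varepsilon,3)$. In both cases $r(0)=\sqrt2$, so the agent arrives by time $\sqrt2\,\mathcal R$.

The bounds on $\mathbf U$ and $\boldsymbol\phi$ make $(\mathbf p,\boldsymbol\xi)$ uniformly bounded and uniformly Lipschitz up to that time. Passing to subsequences gives two limiting trajectories, which end at $\mathbf v_1$ and $3\mathbf v_1$. Until they meet $H$, both solve (1) with $\mathbf g=\mathbf g^0(\mathbf p)$ and the same initial data. This system is locally Lipschitz outside $H$. Hence the two trajectories coincide until they meet $H$ at a common point.

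Reaching $H$ takes time at least $1$. One of the two targets is at distance at least $1$ from the common point. Thus $\sqrt2\,\mathcal R\ge2$. ∎

### 4.4 The Componentwise Finite-Time Control Law

The finite-time law of [2] is
$$
\mathbf u=\operatorname{sig}^\alpha(\mathbf G),\qquad 0<\alpha<1, \tag{16}
$$
where $\operatorname{sig}^\alpha(z)=\operatorname{sgn}(z)|z|^\alpha$ acts on each coordinate. Its speed is bounded, and multiplying it by a constant gain does not affect the following statements.

**Theorem 4.** *Fix $\alpha\in(0,1)$ and consider the law (16) on admissible configurations.*

*(a) The ratio $T/r(0)$ is unbounded, already for four equally weighted beacons in the plane.*

*(b) The ratio of path length to $r(0)$ has no upper bound independent of $d$.*

**Proof.** (a) Use $\mathcal C(\varepsilon,1)$ with $n=4$, and start at $2\mathbf v_1$. If the arrival times were bounded, a subsequence of the trajectories would converge to a curve from $2\mathbf v_1$ to $\mathbf v_1$. The cost is nonincreasing under (16), and $f(\mathbf p)-f(\mathbf p^*)$ converges locally uniformly to $2(\|\mathbf p\|-\mathbf v_1^\top\mathbf p)$. Hence the limiting curve stays in $H$. On $H\setminus\{\mathbf 0\}$ the limiting control is zero, so the curve is constant. This is a contradiction.

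(b) Choose an integer $L$ with $L^{1-\alpha}\ge4$. Split the coordinates into $J$ blocks, where block $k$ has $L^{2k}$ coordinates, each initially equal to $L^{-k}$. Each block has norm $1$, so $\|\mathbf p(0)\|=\sqrt J$.

Shrink any admissible configuration to the origin. A subsequence of the trajectories converges locally uniformly. Until it reaches the origin, the limit solves $\dot{\mathbf q}=-\operatorname{sig}^\alpha(\mathbf q)$ up to a change of time. In the new time, block $k$ has norm
$$
(1-t/t_k)^{1/(1-\alpha)}\quad\text{for }t\le t_k:=\frac{L^{-k(1-\alpha)}}{1-\alpha}.
$$
The intervals $(t_k/4,t_k)$ are disjoint, and block $k$ travels a distance $(3/4)^{1/(1-\alpha)}$ during the $k$-th of them. By lower semicontinuity of length, the supremum of the ratio is at least $(3/4)^{1/(1-\alpha)}\sqrt J$. Since $J$ is arbitrary, the claim follows. ∎

**Remark 3.** Part (b) uses a separation of time scales similar to the lower bound for quadratics in [7]. It shows that running (16) at full speed would not recover Theorem 1.

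## 5 Conclusion

This paper determines the worst-case arrival time of the normalized bearing-only gradient law for admissible configurations. It is at most $C=1.6837\ldots$ times the straight-line time, in every dimension and for all positive weights. For any even number $n\ge4$ of equally weighted beacons, this factor is optimal among continuous symmetric laws, and no Lipschitz law can reduce it by more than about 16 percent. It remains open where the best ratio of Lipschitz laws without symmetry lies in $[\sqrt2,C]$. The corresponding question for a double-integrator agent is also left open.
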